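# A Quasi-Polynomial Error Floor and the Prediction Horizon of Generic Echo State Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known bounds on the forecasts and periodic points of an autonomous echo state network are conditional on its one-step error $\varepsilon$, and are informative for about $\ln(1/\varepsilon)$ steps. We prove a limit on how small $\varepsilon$ can be. Take a standard random tanh reservoir with $N$ nodes, of any sparsity and any spectral radius below one, and perturb each weight independently by at most $N^{-\alpha}$, for any fixed $\alpha\ge2$. With high probability, no linear readout predicts the logistic or Hénon map with error below $\exp(-C\ln^5N)$, even if the readout is chosen after the perturbation and has unlimited norm. The same holds for dense reservoirs with independent weights. Consequently, the known bounds are vacuous at some periodic point of every period beyond $C\ln^5N$. In contrast, sparse reservoirs with exact weights predict the logistic map with error $e^{-cN}$ and forecast it for $cN$ steps.

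> A reservoir computer forecasts a chaotic system for a time proportional to the number of digits it gets right in one step. Adding nodes looks like a cheap way to gain digits, and it is, provided that many nodes are completely disconnected from the rest. We show that this gain does not survive faint random couplings, and that retraining cannot restore it. For a generic reservoir, the number of correct digits grows no faster than a power of the logarithm of its size.

## I. Introduction

An echo state network drives a fixed recurrent network with a time series and fits a linear readout to predict the next value. Feeding the prediction back gives an autonomous model of the underlying map $f$ (Jaeger and Haas, 2004). Jooma Abbajee et al. (2026) bound the multistep error and the periodic-point residuals of this model in terms of a measured one-step error $\varepsilon$, and define a prediction horizon $n_{\max}$ of order $\ln(1/\varepsilon)$. Bizyaeva et al. (2026) give a related conditional bound. Jooma Abbajee et al. leave open the problem of bounding $\varepsilon$ from the reservoir parameters and training data.

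Their experiments contain a clue. Unregularized readouts with norms of order $10^4$ reach errors near $10^{-8}$ on the logistic and Hénon maps. At the tuned sparsities, however, the expected numbers of isolated nodes in those two reservoirs are 20.5 out of 30 and 43.4 out of 50. Other experiments also find that little or no recurrence works well when a low-dimensional state is fully observed (Griffith et al., 2019; Kärkkäinen and Linna, 2022; Jaurigue, 2024; Jeon and Kim, 2026). We ask how far the error and horizon can be improved by enlarging the reservoir, and whether the answer depends on exact isolation.

Existing theory does not settle this. Gonon et al. (2023) prove upper bounds for specially structured random reservoirs. Capacity and width arguments (Barron, 1993; Dambre et al., 2012) show that some member of a large class of targets is hard, and the random-feature lower bounds of Yehudai and Shamir (2019) need high input dimension. The obstructions of Saqib and Padoan (2026) concern linear reservoirs, and those of Jeon and Kim (2026) concern low-rank ones. To our knowledge, no lower bound in terms of $N$ is known for a nonlinear recurrent reservoir predicting one fixed low-dimensional map with an unrestricted readout.

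The main result is such a bound (Theorem 9). It applies to contracting, unsaturated reservoirs with independent weights whose densities are at most $1/\eta$, driven by an analytic map with a transverse homoclinic orbit. With high probability, every readout has worst-case one-step error

$$
\varepsilon_1\ \ge\ (1+\|W_{\rm out}\|_2)\exp\!\big(-C\ln^3(N/\eta)\,\ln^2N\big).
$$

This limits the horizon and all the forecast bounds of Jooma Abbajee et al. (Corollary 11). It covers their ensemble once the weights are given a tolerance $\eta$ (Corollary 13). A complementary construction shows that some tolerance is necessary (Theorem 14).

The proof shows that, at typical weights, one very accurate readout makes the span of the node signals almost invariant under a delay operator. A determinant count then forces nine tenths of the state space to be almost unused. The unused directions supply further operators, which generate more than $N$ independent signals in that span.

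The perturbation model is that of smoothed analysis (Spielman and Teng, 2004). We borrow the device of bounding the variation of a rational function by its degree (Spijker, 1991), and the classical factorization of a covariance determinant into innovations. The closest quantitative results are linear: Krylov matrices of linear reservoirs are severely ill conditioned (Ballarin et al., 2024), whereas perturbed block Krylov matrices with few blocks are much better conditioned (Peng and Vempala, 2021).

## II. Reservoir Computing Model

### A. Synchronized states and prediction error

Let $K\subset\mathbb R^d$ be compact and convex. An *orbit* is a sequence $(x_t)_{t\in\mathbb Z}$ in $K$ with $x_{t+1}=f(x_t)$. The reservoir has recurrent matrix $W\in\mathbb R^{N\times N}$, input matrix $U\in\mathbb R^{N\times d}$ and bias $b\in\mathbb R^N$. We write

$$
z_t=Wr_{t-1}+Ux_t+b,\qquad r_t=\tanh z_t,\qquad D_t=\operatorname{diag}(\operatorname{sech}^2z_t). \tag{1}
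$$

If $\|W\|_2<1$, each orbit determines a unique solution of (1). The one-step error of a readout $W_{\rm out}\in\mathbb R^{d\times N}$ is

$$
\varepsilon_1=\sup\|W_{\rm out}r_t-x_{t+1}\|,
$$

where the supremum is over all orbits and times. No warm-up error or observation noise is present.

Let $E_n$ be the error after $n$ autonomous steps from the origin $(x_t,r_t)$. Jooma Abbajee et al. give five bounds on $E_n$, which also bound the residual at a point of period $n$. The smallest is their exact local bound. It is a sum of nonnegative terms, the first of which is at least

$$
\|W_{\rm out}r_t-x_{t+1}\|\ \prod_{j=1}^{n-1}\|Df(x_{t+j})\|_2. \tag{2}
$$

A bound is *informative* if it is below $\operatorname{diam}(K)$. For a Lyapunov exponent $\lambda_{\max}>0$, their horizon is

$$
n_{\max}=\lambda_{\max}^{-1}\ln\!\big(1+(e^{\lambda_{\max}}-1)\operatorname{diam}(K)/\varepsilon_1\big).
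$$

### B. Random weights

Fix $\rho\in(0,1)$ and $\sigma_0>0$. For $0<\eta\le1$, put $\Lambda=\ln(N/\eta)$.

**Definition 1 (Smooth and regular reservoirs).** The *weights* are the entries of $W$, $U$ and $b$. If $W$ is required to be symmetric, only its entries on and above the diagonal are counted.

- A random reservoir is *$\eta$-smooth* if its weights are independent and have densities at most $1/\eta$.
- A reservoir is *bounded* if $\|W\|_2\le\rho$ and the entries of $U$ and $b$ have modulus at most $\sigma_0$.
- It is *regular* if it is bounded and $\|z_t\|_\infty\le\Lambda$ on every orbit.

A regular reservoir satisfies $e^{-2\Lambda}I\preceq D_t\preceq I$. Section IV verifies regularity for the usual ensembles.

## III. Theoretical Framework

### A. Setup and Standing Assumptions

- **True map.** The map $f$ is real analytic near $K$. Either $d=1$ or $f$ is a diffeomorphism.
- **Chaos.** The interior of $K$ contains a hyperbolic fixed point $x^*$ with exactly one unstable multiplier $\mu$, and a transverse homoclinic orbit $(p_t)$ to it. For $d=1$, this means a nonconstant orbit that tends to $x^*$ as $t\to\pm\infty$ and on which $f'\ne0$.
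- **Reservoir.** The reservoir is $\eta$-smooth, and $\Lambda\le N^{1/4}$.

Positive constants $C,c$ depend only on $f,K,\rho,\sigma_0$ and may change between occurrences. We use two classical facts.

First, the local unstable manifold has a parametrization $\gamma$ (Cabré et al., 2003). It is holomorphic near the disc $|s|\le1$, real for real $s$, and satisfies

$$
\gamma(0)=x^*,\qquad \gamma'(0)\ne0,\qquad f(\gamma(s/\mu))=\gamma(s).
$$

Every orbit that stays sufficiently near $x^*$ for $t\le0$ has the form $\gamma(\mu^ts)$ there. We index the homoclinic orbit so that $p_t=\gamma(\mu^ts_0)$ for $t\le0$, with $s_0\ne0$ small.

Second, the orbits in a small compact neighborhood of $\{x^*\}\cup\{p_t\}$ form a hyperbolic set $X\subset K$, on which $\|Df^n\|_2\ge ce^{cn}$. A pseudo-orbit in $X$ with jumps at most $\epsilon\le c$ lies within $C\epsilon$ of an orbit, and that orbit has period $n$ if the pseudo-orbit does (Steinlein and Walther, 1990; Palmer, 2000).

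Choose $k$ so that $m=2^k$ satisfies $2N\le m<4N$, and set

$$
\ell=2\lceil C_1\Lambda\rceil,\qquad T=k\ell,\qquad H=C_2\Lambda T^2,\qquad \delta=e^{-H}. \tag{3}
$$

We take $C_1$ large, then $C_2$ large, then $N$ large. In Lemmas 2–8, the constants $C,c$ do not depend on $C_1,C_2$. Note that $H=O(\Lambda^3\ln^2N)=o(N)$.

**Lemma 2 (Test orbits).** *For each $w\in\{0,1\}^k$ there is an orbit $x^w$ in $X$ such that*

1. *$x^w_t=\gamma(\mu^ts_w)$ for $t\le0$, where $c\le|s_w|\le1$;*
2. *$\|x^w_{i\ell-j}-\gamma(w_i\mu^{-j}s_0)\|\le Ce^{-c\ell}$ for $1\le i\le k$ and $0\le j\le\ell/2$.*

*Proof.* Put $w_0=1$, and $w_i=0$ for $i<0$ and $i>k$. At time $i\ell+j$, where $-\ell/2\le j<\ell/2$, take the point $p_j$ if $w_i=1$ and $x^*$ otherwise. This pseudo-orbit has jumps at most $Ce^{-c\ell}$. Its shadowing orbit satisfies (2) of the lemma. It also stays near $x^*$ for $t\le0$ and is near $p_0\neq x^*$ at $t=0$, which gives the first claim. ∎

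**Lemma 3 (Analytic dependence).** *Let the reservoir be bounded.*

1. *If one weight is changed by a complex number $\theta$ with $|\theta|\le c$, then each $z_t$ extends holomorphically and moves by at most $1/2$.*
2. *On $|s|<1/N$ there is a holomorphic solution of $z(s)=W\tanh z(s/\mu)+U\gamma(s)+b$, with $\|z(s)-z(0)\|\le C\sqrt N|s|$.*

*Proof.* Choose $\kappa\in(0,1/2)$ with $\rho<\cos^2\kappa$. On the strip $|\operatorname{Im}z|\le\kappa$ we have $|\tanh z|\le1$ and $|\operatorname{sech}^2z|\le\cos^{-2}\kappa$. Each recursion is therefore a uniform contraction on the ball of radius $\kappa$, in the supremum of the Euclidean norm, about its unperturbed solution. In part 2 that solution is the constant response to $x^*$. The center of the ball moves by at most $C|\theta|$ in part 1 and $C/\sqrt N$ in part 2. The contraction principle and the Schwarz lemma give the claims. ∎

Write $D(s)=\operatorname{diag}(\operatorname{sech}^2z(s))$. For $t\le-\ell$ we have $|\mu^ts_w|\le1/(2N)$, and the preactivation on $x^w$ is $z(\mu^ts_w)$.

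### B. Signals and Their Cost

Let $\xi^w_t=(r^w_t,x^w_{t+1})\in\mathbb R^{N+d}$. Bold letters denote vectors in $\mathbb R^{N+d}$, and the corresponding plain letter denotes the first $N$ coordinates. A *signal* is a real array $g=(g^w_t)$, with $g_t\in\mathbb R^m$. Define

$$
\|g\|_t^2=\sum_{t'\le t}\rho^{-t'}\|g_{t'}\|^2,\qquad (R\mathbf y)^w_t=\mathbf y^\top\xi^w_t .
$$

For $t\le101T$,

$$
\|R\mathbf y\|_t^2\le CN^2\rho^{-101T}\|\mathbf y\|^2\le\tfrac12e^H\|\mathbf y\|^2. \tag{4}
$$

**Definition 4 (Null vectors and cost).** A vector $\mathbf y$ is *$(t,\epsilon)$-null* if $\|R\mathbf y\|_t\le\epsilon\|\mathbf y\|$. The *cost* of a signal up to time $t$ is the norm

$$
[g]_{t,\epsilon}=\min_{\mathbf y}\big(\|\mathbf y\|^2+\epsilon^{-2}\|g-R\mathbf y\|_t^2\big)^{1/2}.
$$

An accurate readout gives a null vector. A signal of moderate cost is one that a linear combination of the coordinates of $\xi$ reproduces accurately.

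For $v,a\in\mathbb R^N$, define an operator on signals, orbit by orbit, by

$$
(\mathcal L_{v,a}g)_t=\sum_{j\ge0}\big(v^\top D_tWD_{t-1}\cdots WD_{t-j}\,a\big)\,g_{t-1-j}. \tag{5}
$$

This is the linear response of $v^\top r_t$ to adding $ag_{t-1}$ to $z_t$ at every time. The $j$th coefficient is at most $\rho^j\|v\|\|a\|$ in modulus, and a delay of $j+1$ steps has norm at most $\rho^{-(j+1)/2}$. Hence

$$
\|\mathcal L_{v,a}g\|_t\le C\|v\|\|a\|\|g\|_t. \tag{6}
$$

**Lemma 5 (Closure).** *Fix $t\le101T$ and $\epsilon\in[\delta,1]$. Outside an event of probability $CN^{-2}$, a bounded reservoir satisfies*

$$
[\mathcal L_{v,a}g]_{t,\epsilon}\le e^{C\Lambda}\|\mathbf v\|\|\mathbf a\|\,[g]_{t,\epsilon}
$$

*for all signals $g$ and all $(t,\epsilon)$-null vectors $\mathbf v,\mathbf a$.*

The factor $e^{C\Lambda}$ does not depend on $\epsilon$, and this is the point of the lemma.

*Proof.* Let $V\mathbf y=(\mathbf y,R\mathbf y/\epsilon)$, where the second component carries the norm $\|\cdot\|_t$. Let $\Pi=V(V^\top V)^{-1}V^\top$ be the orthogonal projection onto the range of $V$. Then $[g]=\|(I-\Pi)(0,g/\epsilon)\|$.

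*The projection typically moves slowly.* Fix all weights except one entry $\theta$ of $W$ or $U$. The values of $\theta$ giving a bounded reservoir form an interval of length at most $C$. Cut it into at most $C$ pieces, each much shorter than the radius in Lemma 3.

On each piece, let $\tilde V$ be the Taylor polynomial of $V$ of degree $N$ about the midpoint. By Lemma 3 and the estimate in (4), it approximates $V$ and $\partial_\theta V$ within $e^{CH-cN}$. Both $V^\top V$ and $\tilde V^\top\tilde V$ dominate $I$. Differentiating the formula for $\Pi$ shows that the projection $\tilde\Pi$ onto the range of $\tilde V$ satisfies

$$
\|\partial_\theta\Pi-\partial_\theta\tilde\Pi\|\le e^{CH-cN}\le1.
$$

The columns of $\tilde V$ lie in a fixed space of dimension at most $CN^2$. In an orthonormal basis of that space, $\tilde\Pi$ has at most $CN^4$ entries. Each is a rational function of degree at most $CN^2$ with values in $[-1,1]$. It therefore has at most $CN^2$ intervals of monotonicity, and total variation at most $CN^2$. Hence $\int\|\partial_\theta\Pi\|\,d\theta\le CN^6$.

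Now use the density bound, sum over the at most $CN^2$ weights, and apply Markov's inequality. Outside an event of probability $CN^{-2}$, a bounded reservoir satisfies

$$
\sum_\theta\|\partial_\theta\Pi\|\le N^{10}/\eta\le e^{10\Lambda}. \tag{7}
$$

*Slow motion implies closure.* Let $\mathbf y$ attain the minimum in $[g]$. Differentiate with respect to the matrix $[W\ \ U]$ in the direction $a\mathbf y^\top+y\mathbf a^\top$. This direction is allowed because its $W$-block is symmetric. By (1) and (5),

$$
\dot R\mathbf v=\mathcal L_{v,a}R\mathbf y+\mathcal L_{v,y}R\mathbf a .
$$

Differentiating $\Pi V=V$ gives $(I-\Pi)\dot V=\dot\Pi V$. Since $\mathbf v$ is null, $\|V\mathbf v\|\le\sqrt2\|\mathbf v\|$. Thus (7) yields

$$
[\dot R\mathbf v]=\|\dot\Pi V\mathbf v\|\le e^{C\Lambda}\|\mathbf v\|\|\mathbf a\|\|\mathbf y\|.
$$

Finally,

$$
\mathcal L_{v,a}g=\dot R\mathbf v-\mathcal L_{v,y}R\mathbf a+\mathcal L_{v,a}(g-R\mathbf y).
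$$

We have $\|\mathbf y\|\le[g]$, $\|g-R\mathbf y\|_t\le\epsilon[g]$ and $\|R\mathbf a\|_t\le\epsilon\|\mathbf a\|$. By (6) and the inequality $[\,\cdot\,]\le\|\cdot\|_t/\epsilon$, each of the last two terms has cost at most $C\|\mathbf v\|\|\mathbf a\|[g]$. ∎

The next lemma is where the nonlinearity of $\tanh$ is used. Let $\Gamma=D(0)^{-1}D'(0)$. This matrix is diagonal, with $\Gamma_{ii}=-2z_i'(0)\tanh z_i(0)$.

**Lemma 6 (Nondegeneracy).** *Outside an event of probability $2^{-N}$, a regular reservoir has the following property. For every real $\lambda$, at least $N/2$ indices satisfy $|\Gamma_{ii}-\lambda|\ge e^{-C\Lambda}$.*

*Proof.* Choose $j$ with $\gamma_j'(0)\ne0$. Condition on all weights except $b$ and the $j$th column $u$ of $U$. The equations

$$
Ux^*+b=z(0)-W\tanh z(0),\qquad U\gamma'(0)=\big(I-\mu^{-1}WD(0)\big)z'(0)
$$

express $(b,u)$ as a smooth function of $(z(0),z'(0))$. The Jacobian of the right-hand sides is block triangular, with diagonal blocks of norm at most 2. The Jacobian of the left-hand sides has determinant of modulus $|\gamma_j'(0)|^N$. So $(z(0),z'(0))$ has density at most $(C/\eta^2)^N$. For a regular reservoir it lies in $[-N,N]^{2N}$.

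For $0<\kappa<1$ and real $\lambda$, the set

$$
\{(z,z')\in[-N,N]^2:\ |2z'\tanh z+\lambda|\le\kappa\}
$$

has area at most $8N\sqrt\kappa$, as one sees by treating $|z|\le\sqrt\kappa$ separately. If more than $N/2$ diagonal entries of $\Gamma$ are within $\kappa/2$ of one number, then some entry has $\lfloor N/2\rfloor$ others within $\kappa$ of it. By Fubini's theorem and a union bound, this has probability at most

$$
(C/\eta^2)^N\,N2^N\,(2N)^{2N}\,(8N\sqrt\kappa)^{\lfloor N/2\rfloor}.
$$

This is at most $2^{-N}$ for $\kappa=e^{-C\Lambda}$ with $C$ large. ∎

Call a regular reservoir *typical* if the conclusion of Lemma 6 holds, and that of Lemma 5 holds for both $(t,\epsilon)=(101T,\delta)$ and $(t,\epsilon)=(T,\sqrt\delta)$. The probability of being regular but not typical is at most $1/N$. The rest of the argument is deterministic.

### C. Excluding Null Vectors

Throughout this subsection the reservoir is typical. We suppose, for a contradiction, that

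$$
\mathbf v\text{ is }(101T,\delta)\text{-null},\qquad \|v\|=1,\qquad\|\mathbf v\|\le N. \tag{8}
$$

Put $\mathcal A=\mathcal L_{v,v}$. Its leading coefficient in (5) is $\psi_t=v^\top D_tv\in[e^{-2\Lambda},1]$. By Lemma 5, $\mathcal A$ multiplies either of the two costs by at most $e^{C\Lambda}$.

**Lemma 7 (One null vector forces many).** *There is a subspace $Y\subset\mathbb R^N$ of codimension at most $N/10$ such that $(y,0)$ is $(T,\sqrt\delta)$-null for every $y\in Y$.*

*Proof.* Define positive definite matrices $Q_t$ and increments $\Delta_t\ge0$ by

$$
\mathbf y^\top Q_t\mathbf y=\|\mathbf y\|^2+\delta^{-2}\|R\mathbf y\|_t^2,\qquad \Delta_t=\ln\det Q_t-\ln\det Q_{t-1}.
$$

By (4), the eigenvalues of $Q_t$ lie in $[1,e^{3H}]$ for $t\le101T$.

*The increments cannot fall quickly.* Consider

$$
\mathcal E_t=\{g_t:\ [g]_{101T,\delta}\le1,\ \ g_{t'}=0\text{ for }t'<t\}\subset\mathbb R^m .
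$$

Let $\Xi_t$ be the matrix with rows $(\xi^w_t)^\top$. The values of $g$ after time $t$ are free, so $\phi\in\mathcal E_t$ exactly when

$$
\min_{\mathbf y}\big(\mathbf y^\top Q_{t-1}\mathbf y+\delta^{-2}\rho^{-t}\|\phi-\Xi_t\mathbf y\|^2\big)
=\phi^\top\big(\delta^2\rho^tI+\Xi_tQ_{t-1}^{-1}\Xi_t^\top\big)^{-1}\phi\le1 .
$$

Since $Q_t=Q_{t-1}+\delta^{-2}\rho^{-t}\Xi_t^\top\Xi_t$, the volume of $\mathcal E_t$ is $(\delta^2\rho^t)^{m/2}e^{\Delta_t/2}$ times that of the unit ball.

If $g$ vanishes before $t$, then $\mathcal Ag$ vanishes before $t+1$, and $(\mathcal Ag)^w_{t+1}=\psi^w_{t+1}g^w_t$. Therefore

$$
\operatorname{diag}(\psi^w_{t+1})\,\mathcal E_t\subset e^{C\Lambda}\mathcal E_{t+1}.
$$

Comparing volumes gives $\Delta_t\le\Delta_{t+1}+CN\Lambda$ for $t<101T$.

*The early increments are therefore small.* For $t\le T$, compare $\Delta_t$ with each of the next $100T$ increments. Their sum is at most $3(N+d)H$, so

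$$
\Delta_t\le\frac{3(N+d)H}{100T}+CN\Lambda T. \tag{9}
$$

*The distant past contributes little.* For $t\le-\ell$, the vector $\xi^w_t$ is the value of $(\tanh z(s),\gamma(\mu s))$ at a point with $|s|\le1/(2N)$. It lies within $C\sqrt N\,4^{-H}$ of the span of the first $\lceil2H\rceil$ Taylor coefficients of this function. Vectors orthogonal to that span are thus $(-\ell,\delta)$-null. All but $\lceil2H\rceil$ eigenvalues of $Q_{-\ell}$ are then at most 2, and $\ln\det Q_{-\ell}\le C(H^2+N)$.

Summing (9) over the at most $2T$ times with $-\ell<t\le T$ gives

$$
\ln\det Q_T\le0.06\,(N+d)H+CN\Lambda T^2+C(H^2+N)\le NH/10,
$$

because $C_2$ is large and $H=o(N)$. So at most $N/10$ eigenvalues of $Q_T$ exceed $e^H=1/\delta$. The span of the remaining eigenvectors consists of $(T,\sqrt\delta)$-null vectors. Intersect it with $\mathbb R^N\times\{0\}$. ∎

**Lemma 8 (Many null vectors are impossible).** *No subspace $Y$ as in Lemma 7 exists. Hence (8) is impossible.*

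*Proof.* Suppose that $Y$ exists. Signals are now restricted to $t\le T$, and cost means $[\,\cdot\,]_{T,\sqrt\delta}$. For unit vectors $y,a\in Y$, the operator $\mathcal L_{y,a}$ multiplies cost by at most $e^{C\Lambda}$. We will construct $m>N+d$ independent signals of moderate cost.

Let $P$ be the orthogonal projection onto $Y$. For any $N\times N$ matrix $M$, the difference $M-PMP$ has rank at most $N/5$. This gives the following fact.

(∗) If at least $N/2$ singular values of $M$ are at least $\kappa$, then $|y^\top Ma|\ge\kappa$ for some unit vectors $y,a\in Y$.

*Step 1: a signal that decays very fast into the past.* Say that $g$ has *germ* $\tilde g$ if $\tilde g$ is bounded and holomorphic on $|s|<1/N$ and $g^w_t=\tilde g(\mu^ts_w)$ for $t\le-\ell$. A suitable multiple of a coordinate of $x_{t+1}$ has cost at most $C$ and germ

$$
\tilde g(s)=s^n(1+\theta s+\cdots), \tag{10}
$$

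with $n\in\{0,1\}$ and $\sup|\tilde g|\le C$. We show how to raise $n$ by one.

Suppose that (10) holds for some $n\ge0$, and let $y,a$ be unit vectors. The germ of $\mathcal L_{y,a}g$ is $y^\top h(s)$, where

$$
h(s)=D(s)\big(Wh(s/\mu)+a\,\tilde g(s/\mu)\big).
$$

Contraction and the Schwarz lemma give $\sup\|h\|\le C|\mu|^{-n}\sup|\tilde g|$. Write $h=\mu^{-n}s^n(h_0+h_1s+\cdots)$ and $J_n=I-\mu^{-n}D(0)W$. Comparing coefficients gives

$$
J_nh_0=D(0)a,\qquad J_{n+1}h_1=\theta\mu^{-1}D(0)a+\Gamma h_0 .
$$

Since $J_{n+1}h_0=(1-\mu^{-1})h_0+\mu^{-1}D(0)a$, it follows that

$$
h_1-\theta h_0=J_{n+1}^{-1}\big(\Gamma-\theta(1-\mu^{-1})I\big)J_n^{-1}D(0)\,a .
$$

Here $\|J_n\|_2,\|J_{n+1}\|_2\le2$ and $D(0)\succeq e^{-2\Lambda}I$. By Lemma 6 and (∗), we can choose $y,a\in Y$ with $|y^\top(h_1-\theta h_0)|\ge e^{-C\Lambda}$. The signal

$$
\frac{\mu^n\mathcal L_{y,a}g-(y^\top h_0)\,g}{y^\top(h_1-\theta h_0)}
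$$

then has a germ of the form (10) with exponent $n+1$. As $\|h_0\|\le C$, the supremum of the germ grows by a factor at most $e^{C\Lambda}$, and the cost by a factor at most $|\mu|^ne^{C\Lambda}$.

Repeat until $n=T$. By the maximum principle and the Schwarz lemma, the resulting signal satisfies

$$
[g]\le e^{CT^2},\qquad |s^{-T}\tilde g(s)-1|\le e^{C\Lambda T}|s|. \tag{11}
$$

*Step 2: an operator that reads the letters of $w$.* Let $\psi(s)=v^\top D(s)v$ and $\psi_*=\psi(0)$. For unit vectors $y,a$, put $\chi(s)=y^\top D(s)a/\psi(s)$. By Lemma 3, $\chi$ is holomorphic and bounded by $e^{C\Lambda}$ on $|s|\le e^{-3\Lambda}$. Moreover,

$$
\chi'(0)=\psi_*^{-1}\,y^\top D(0)\Big(\Gamma-\frac{\psi'(0)}{\psi_*}I\Big)a .
$$

By Lemma 6 and (∗), choose $y,a\in Y$ with $|\chi'(0)|\ge e^{-C\Lambda}$. Cauchy's estimate for the quadratic remainder gives an integer $0\le j_0\le C\Lambda$ such that $s_1=\mu^{-j_0}s_0$ lies in this disc and $|\chi(s_1)-\chi(0)|\ge e^{-C\Lambda}$. Define

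$$
\mathcal B=\frac{\mathcal L_{y,a}-\chi(0)\mathcal A}{\chi(s_1)-\chi(0)} .
$$

This operator multiplies cost by at most $e^{C\Lambda}$, and its coefficients are bounded by $e^{C\Lambda}$. Write its leading coefficient as $\omega_t\psi_t$, so that $|\omega_t|\le e^{C\Lambda}$. By construction, $\omega_t$ would equal 0 if $D_t=D(0)$, and 1 if $D_t=D(s_1)$.

Let $t_i=i\ell-j_0$. For large $C_1$ we have $j_0\le\ell/4$. Lemma 2 and contraction then give $\|z^w_{t_i}-z(w_is_1)\|\le C\sqrt Ne^{-c\ell}$. Therefore

$$
|\omega^w_{t_i}-w_i|\le e^{C\Lambda-c\ell}\le N^{-3},\qquad1\le i\le k. \tag{12}
$$

*Step 3: both operators act almost as one-step delays.* For $t\le-\ell$, Lemma 3 gives $|\psi_t/\psi_*-1|\le e^{C\Lambda}|\mu|^t$. Using this and (11), choose an integer $n_1$ with $\ell\le n_1\le C\Lambda T$ such that, on every test orbit,

$$
\sum_{t\le-n_1}|\psi_t/\psi_*-1|\le\tfrac1{10},\qquad \big|(\mu^ts_w)^{-T}g^w_t-1\big|\le\tfrac14\quad(t\le-n_1).
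$$

On each test orbit, define weights $\Psi_t$ for all $t\le T$ by

$$
\Psi_{-n_1}=g_{-n_1},\qquad \Psi_t=\mu^T(\psi_t/\psi_*)\,\Psi_{t-1}.
$$

They satisfy

$$
\Big|\frac{g_t}{\Psi_t}\Big|\le2\quad(t\le-n_1),\qquad \Big|\frac{\Psi_{t-1}}{\Psi_t}\Big|\le e^{2\Lambda}|\mu|^{-T}\le\tfrac12,\qquad|\Psi_T|\ge e^{-C\Lambda T^2}. \tag{13}
$$

Let $\mathcal O$ be $\mathcal A$ or $\mathcal B$, with coefficients $o_{t,j}$. For a sequence $\phi$,

$$
\frac{\mu^T}{\psi_*\Psi_t}\big(\mathcal O(\Psi\phi)\big)_t=\sum_{j\ge0}\frac{o_{t,j}}{\psi_t}\,\frac{\Psi_{t-1-j}}{\Psi_{t-1}}\,\phi_{t-1-j}. \tag{14}
$$

The term $j=0$ is $\phi_{t-1}$ for $\mathcal A$, and $\omega_t\phi_{t-1}$ for $\mathcal B$. By (13), the other terms sum to at most $\zeta\sup_{t'<t}|\phi_{t'}|$ in modulus, where $\zeta=e^{C\Lambda}|\mu|^{-T}$.

*Step 4: too many independent signals.* For $I\subset\{1,\dots,k\}$, let $\mathcal O_t=\mathcal B$ if $t=t_i$ for some $i\in I$, and $\mathcal O_t=\mathcal A$ otherwise. With $n_2=n_1+T\le C\Lambda T$, define

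$$
g^I=(\mu^T/\psi_*)^{n_2}\,\mathcal O_T\mathcal O_{T-1}\cdots\mathcal O_{-n_1+1}\,g .
$$

Its cost is at most $e^{C\Lambda T^2}$. Each factor delays by at least one step, so $g^I_T$ depends only on the values $g_t$ with $t\le-n_1$.

Expand $g^I_T/\Psi_T$ using (14). The product of the leading terms is $\prod_{i\in I}\omega_{t_i}$. At most $k$ factors equal $\mathcal B$, so all remaining terms together contribute at most

$$
2e^{Ck\Lambda}\big((1+\zeta)^{n_2}-1\big)\le N^{-3}.
$$

The last inequality holds because $T=k\ell$ and $C_1$ is large. With (12), we obtain

$$
(g^I)^w_T/\Psi^w_T=\prod_{i\in I}w_i+O(kN^{-3}).
$$

The $m\times m$ matrix $\big(\prod_{i\in I}w_i\big)_{w,I}$ is the inclusion matrix of subsets. By Möbius inversion, its inverse has entries in $\{0,\pm1\}$, so its least singular value is at least $1/m$. The error matrix has norm $O(mkN^{-3})\le1/(2m)$. By (13), the matrix with columns $g^I_T$ has least singular value at least $e^{-C\Lambda T^2}$.

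On the other hand, the cost bound places each column within $\sqrt\delta\,e^{C\Lambda T^2}$ of the range of $\Xi_T$. That range has dimension at most $N+d<m$. The least singular value is therefore at most $e^{C\Lambda T^2-H/2}$. For large $C_2$, the two estimates contradict each other. ∎

### D. The Error Floor and the Prediction Horizon

**Theorem 9 (Error floor).** *Under the standing assumptions, there are constants $C_*$ and $N_0$, depending only on $f,K,\rho,\sigma_0$, with the following property. For $N\ge N_0$, outside an event of probability $1/N$, a regular reservoir satisfies*

$$
\varepsilon_1\ \ge\ (1+\|W_{\rm out}\|_2)\exp\!\big(-C_*\Lambda^3\ln^2N\big) \tag{15}
$$

*simultaneously for all readouts $W_{\rm out}$.*

*Proof.* Let the reservoir be typical. Suppose that

$$
\|W_{\rm out}r^w_t-x^w_{t+1}\|\le\delta^2(1+\|W_{\rm out}\|_2)\quad\text{for all }w\text{ and all }t\le101T. \tag{16}
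$$

Every test orbit passes near both $x^*$ and $p_0$, so it contains a point of norm at least $c$ at some time $t\le0$. Since $\|r_t\|\le\sqrt N$, (16) forces $\|W_{\rm out}\|_2\ge c/\sqrt N$.

Choose a unit vector $u\in\mathbb R^d$ with $\|W_{\rm out}^\top u\|=\|W_{\rm out}\|_2$, and put

$$
\mathbf v=(W_{\rm out}^\top u,\,-u)/\|W_{\rm out}\|_2 .
$$

Then $\|v\|=1$, $\|\mathbf v\|\le N$ and $|\mathbf v^\top\xi^w_t|\le N\delta^2$. Hence $\|R\mathbf v\|_{101T}\le CN^2\rho^{-101T/2}\delta^2\le\delta$. This is (8), which Lemma 8 excludes. So (16) fails, and (15) follows from (3). ∎

**Remark 10 (Mean-square error).** Suppose that an invariant probability measure on $K$ gives mass at least $c\epsilon^C$ to each ball of radius $\epsilon\le1$ centered in $X$. The arcsine law of $4x(1-x)$ is an example. Take $(w,t)$ violating (16), and let $n$ be a large constant multiple of $H$. By contraction, any orbit passing within $e^{-CH}$ of $x^w_{t-n}$ has error at least $\delta^2/2$ exactly $n$ steps later. The root mean square error is therefore also at least $\exp(-C\Lambda^3\ln^2N)$.

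**Corollary 11 (Informative window).** *For a typical reservoir and any readout, $n_{\max}\le1+C\lambda_{\max}^{-1}\Lambda^3\ln^2N$. For every $n\ge C\Lambda^3\ln^2N$, there is a point with $f^n(x)=x$ at which none of the five bounds on $E_n$ is informative. Here the reservoir is synchronized to the periodic orbit of $x$.*

*Proof.* The first claim follows from (15). For the second, take $(w,t)$ violating (16), and let $n\ge CH$ with $C$ large.

The orbit $x^w$ satisfies $\|x^w_{t'}-x^*\|\le Ce^{-c(|t'|-2T)}$. Repeating its segment $-n/2\le t'<n/2$ therefore gives a periodic pseudo-orbit with jumps at most $Ce^{-cn}$. It is shadowed by an orbit of period $n$ in $X$.

For $|t'|\le n/4$, the vectors $\xi_{t'}$ on the two orbits differ by at most $C\sqrt Ne^{-cn}$. The vectors $\xi^w_{t'}$ with $t'\le-\lfloor n/4\rfloor$ are within the same distance of one another. Some point of the periodic orbit thus has one-step error at least $\delta^2/2$. At that origin, (2) is at least $c\delta^2e^{cn}>\operatorname{diam}(K)$. ∎

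## IV. Application to Random Reservoirs

### A. Systems

For the logistic map $f(x)=3.91x(1-x)$, take $x^*=1-1/3.91$, so that $\mu=-1.91$. The inverse branch

$$
\varphi(y)=\tfrac12+\sqrt{\tfrac14-y/3.91}
$$

maps $[0.65,0.85]$ into $[0.68,0.79]$ and is a contraction there. The point $1-x^*\approx0.256$ is mapped to $x^*$ by $f$. Its first three images under $\varphi$ are approximately $0.930$, $0.611$ and $0.806$, so its further images converge to $x^*$. This homoclinic orbit avoids the critical point, and lies inside the domain $[0.0414,1.02]$ used by Jooma Abbajee et al. The same argument applies at parameter 4.

For the Hénon map with parameters $1.4$ and $0.3$, Misiurewicz and Szewc (1980) proved that a saddle fixed point has a transverse homoclinic orbit. The standing assumptions hold for any compact convex $K$ containing both in its interior.

### B. Reservoirs with a Weight Tolerance

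In the ensemble of Jooma Abbajee et al., $W$ is the weighted adjacency matrix of an Erdős–Rényi graph. Each edge is absent with probability $\tau$, and otherwise has a weight uniform on $[-1,1]$. The matrix is rescaled to spectral radius $\rho_0<1$. The entries of $U$ are uniform on $[-\sigma,\sigma]$, and every bias equals $\beta\in(-1,1)$.

Giving this ensemble *tolerance $\eta$* means adding to every weight an independent variable uniform on $[-\eta,\eta]$. This includes the zero entries of $W$, which remains symmetric.

**Lemma 12 (No saturation).** *Let $W=\omega A$, where the scalar $\omega\ge0$ may depend on $A$. Suppose that, given $U$, $b$ and the moduli of the entries of $A$, the signs of those entries are independent and fair, subject to symmetry if it is imposed. Outside an event of probability $1/N$, a bounded reservoir has $\|z_t\|_\infty\le C\sqrt{\ln N}$ on every orbit.*

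*Proof.* We use a standard leave-one-out argument. Fix $i$, and let $A'$ be $A$ with row and column $i$ set to zero. Column $i$ of $W$ has norm at most $\rho$. Replacing $W$ by $\omega A'$ therefore changes the other coordinates of $r_t$ by at most $\rho/(1-\rho)$ in Euclidean norm.

Consider the states, on all orbits, of all reservoirs whose matrix is a multiple of $A'$ with norm at most $\rho$. This set does not depend on the signs in row $i$. It has a 1-net of size $N^C$. Indeed, up to an error $1/4$, a state is an $N^C$-Lipschitz function of the signed matrix norm and of the point $x_{t-\lceil C\ln N\rceil}\in K$.

Let $A_i$ denote row $i$ of $A$. By Hoeffding's inequality, with probability at least $1-N^{-2}$ every net point $r'$ satisfies $|A_ir'|\le C\sqrt{\ln N}\,\|A_i\|$. Since $\omega\|A_i\|\le\rho$, the $i$th coordinate of $z_t$ is at most $C\sqrt{\ln N}$ in modulus. Take a union bound over $i$. ∎

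**Corollary 13 (Any sparsity).** *Let $f$ be either map of Section IV A. Fix $\rho_0,\sigma,\beta$, and let $\tau\in[0,1)$ depend on $N$ in any way. Give the ensemble a tolerance $\eta$ with $e^{-N^{1/5}}\le\eta\le N^{-2}$. For large $N$, with probability at least $1-2/N$, the bound (15) and Corollary 11 hold for every readout. In particular, for $\eta=N^{-\alpha}$ with fixed $\alpha\ge2$,*

$$
\varepsilon_1\ge\exp(-C_\alpha\ln^5N).
$$

*Proof.* Conditionally on the unperturbed reservoir, the perturbed one is $\eta$-smooth. It is bounded with $\rho=(1+\rho_0)/2$ and $\sigma_0=\sigma+2$. The perturbation moves $z_t$ by at most $CN^{3/2}\eta$. Lemma 12, applied to the unperturbed reservoir, therefore gives regularity. Now apply Theorem 9 and Corollary 11. ∎

Dense reservoirs need no added tolerance. Suppose that the entries of $W$, including the diagonal, are independent centered Gaussian or uniform variables of scale $N^{-1/2}$, with or without symmetry, and that $\|W\|_2\le\rho$ with high probability. Let $U$ and $b$ have independent entries uniform on fixed intervals. Such a reservoir is $cN^{-1/2}$-smooth, so Lemma 12 and Theorem 9 again give the floor $\exp(-C\ln^5N)$.

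### C. Reservoirs with Isolated Nodes

The following construction uses the classical method of producing monomials by differentiating an activation function in its weight (Mhaskar, 1996).

**Theorem 14 (Accuracy from isolated nodes).** *Let $f(x)=3.91x(1-x)$. Fix $\beta\ne0$ and $\sigma,\kappa_0>0$, and take $\tau=1-\kappa_0/N$. With probability tending to one, for each $0\le\eta\le N^{-2}$ there is a readout with the following property. After any change of at most $\eta$ in each weight,*

$$
|W_{\rm out}\tanh(Wr+Ux+b)-f(x)|\le\varepsilon:=C(e^{-cN}+\eta^c)
$$

*for all $r\in[-1,1]^N$ and $x\in[-1,2]$. The constants depend only on $\beta,\sigma,\kappa_0$. From every origin in $[0,1]$, we have $E_n\le12^n\varepsilon$ as long as $12^n\varepsilon\le1$.*

*Proof.* Put $a=\min(\sigma,1/800)$. With probability tending to one, at least $M=\lfloor cN\rfloor$ isolated nodes have input weights in $[0,a]$, and these weights occupy at least half of the $M$ equal cells of that interval. Taking alternate occupied cells gives $n_0\ge M/4$ weights with gaps at least $a/M$. Thinning them gives, for any $1\le n\le n_0$, weights $u_1<\dots<u_n$ with gaps at least $a/(8n)$.

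On the disc $|u|\le a$, the corresponding Lagrange polynomials satisfy

$$
\sum_i|l_i(u)|\le\sum_i\frac{(16n)^{n-1}}{(i-1)!\,(n-i)!}\le100^n .
$$

For $|x|\le2$, the function $\phi_x(u)=\tanh(ux+\beta)$ is holomorphic and bounded by 1 on $|u|\le1/4$. On $|u|\le a$, its Taylor polynomial of degree $n-1$ has error at most $2(4a)^n$. Its Lagrange interpolant therefore has error at most $4(400a)^n\le4\cdot2^{-n}$ there.

Since $\beta\ne0$, there are constants $\alpha_1,\alpha_2$ with $f(x)=\alpha_1\phi_x'(0)+\alpha_2\phi_x''(0)$. Give the $i$th selected node the readout weight $\alpha_1l_i'(0)+\alpha_2l_i''(0)$, and give all other nodes weight zero. By Cauchy's estimates, the error is at most $C2^{-n}$, and the moduli of the readout weights sum to at most $C100^n$.

The perturbation changes each selected preactivation by at most $(N+3)\eta$. The total error is thus at most $C(2^{-n}+100^nN\eta)$. Take the largest $n\le n_0$ with $200^nN\eta\le1$, and use $N\eta\le\sqrt\eta$. The bound on $E_n$ follows by induction from $|f'|\le12$ on $[-1,2]$. ∎

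For this sparse ensemble, Corollary 13 and Theorem 14 give the following comparison. The window is the largest number of steps for which some readout makes the bounds informative at every origin.

| Weights | Best one-step error | Informative window |
|---|---|---|
| Exact | at most $e^{-cN}$ | at least $cN$ |
| Tolerance $N^{-\alpha}$ | between $\exp(-C\ln^5N)$ and $N^{-c}$ | between $c\ln N$ and $C\ln^5N$ |

**Remark 15 (The form of the bound).** The exponential factor in (15) cannot be replaced by a negative power of $N$. Take the logistic map and $W=0$, and add tolerance $N^{-2}$, so that $\|W\|_2\le1/N$. Restarting the reservoir from zero at time $t-j$ changes $r_t$ by at most $N^{1/2-j}$. The restarted state is a holomorphic function of $x_{t-j}$, with bounded coordinates, on a $C^{-j}$-neighborhood of $K$.

For $j=\lfloor c\ln N\rfloor$, polynomial approximation of degree $\lfloor N/2\rfloor$ then places all states within $\exp(-c\ln^2N)$ of a proper subspace. Large multiples of a normal vector give $\varepsilon_1\le(1+\|W_{\rm out}\|_2)\exp(-c\ln^2N)$. For polynomially small $\eta$, the optimal power of $\ln N$ in (15) therefore lies between 2 and 5.

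## V. Discussion and Conclusions

The bounds of Jooma Abbajee et al. can be informative for a number of steps proportional to the reservoir size, but only for exceptional weights. For generic weights, no readout extends them beyond a polylogarithmic number of steps, whatever the training data or regularization. In particular, an a priori bound on the one-step error that is stable under weight changes of size $N^{-\alpha}$ cannot be smaller than $\exp(-C\ln^5N)$. For the sparse logistic reservoirs, over the range of tolerances in Corollary 13, the window lies between $c\ln(1/\eta)$ and $C\ln^3(1/\eta)\ln^2N$. It is thus governed by the number of digits to which the weights are controlled.

The results have four limitations.

- They are asymptotic, and give no numerical estimate for reservoirs of 30 to 100 nodes.
- They bound the one-step error, $n_{\max}$ and the informative window. They do not bound the observed duration of a forecast, in which successive errors could in principle cancel.
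- The proof perturbs every weight, including the diagonal of $W$. It leaves open the exact loop-free ensemble at fixed $\tau$.
- The time-discretized Lorenz system is not covered, because its periodic orbits have a neutral direction.

Removing the last three limitations and finding the optimal power of $\ln N$ remain open problems.
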